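\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\title{On the fastest possible pole-swapping algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least possible cost of triangularizing a Hessenberg pencil of order $n$ by pole swapping is studied, in exact arithmetic and with no charge for choosing the shifts. Two opposing streams of shifts, followed by a short cleanup, are shown to do the job with error $\eps$ in at most $n+o(n)$ parallel steps and $(3/8+o(1))n^2$ moves. The pencil is assumed to be diagonalizable with finite eigenvalues, none of them a pole, and $1/\eps$, the eigenvector condition numbers, and the reciprocal of the relative eigenvalue gap are assumed to be $e^{o(n)}$. The cost is half the steps and three quarters of the moves of the QZ algorithm with one perfect shift per eigenvalue. Lower bounds are proved for the cyclic shift matrix and errors up to $1/(4n)$. No pole-swapping algorithm deflates anything before step $n-3$, and one that finishes in $n+o(n)$ steps needs $(3/8-o(1))n^2$ moves. With no limit on the steps, $n^2/3-O(n)$ moves are needed. If all shifts are chased downward, perfect shifts are asymptotically optimal for this matrix, whatever poles are used.
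\end{abstract}

\noindent\textbf{Key words.} eigenvalue, QZ algorithm, pole swapping, perfect shifts, lower bounds

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 15A18, 65Y20

\section{Introduction}

The eigenvalues of a dense pencil $A-\lambda B$ of order $n$ are normally computed by the QZ algorithm of Moler and Stewart \cite{MS}. Camps, Meerbergen, and Vandebril \cite{CMV} extended it to pairs in which both matrices are Hessenberg. Their rational QZ (RQZ) algorithm is made of \emph{moves}, each of which costs $O(n)$ flops and either replaces a pole at one end of the pencil or swaps two neighboring poles.

Camps, Mach, Vandebril, and Watkins \cite{CMVW} gave a convergence theory for arbitrary sequences of moves and proposed several new ways to combine them. Two of the proposals in \cite[\S\,6]{CMVW} are offered as speculation. In one, steady streams of shifts enter at both ends and flow through each other, with about $n/2$ moves being done in each parallel step. In the other, $m$ shifts are sent down and $m$ are sent up in the hope of splitting the pencil at an interior position. In both cases the choice of shifts is left open.

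In this paper we ask what the best possible shifts can achieve. The obvious benchmark is one perfect shift, that is, one exact eigenvalue, for each deflation. This takes about $n^2/2$ moves, which can be pipelined into about $2n$ steps. It is natural to suppose that nothing can beat perfect shifts.

We show that steady streams do. Suppose that the pencil is diagonalizable, that its eigenvalues are finite and different from its poles, and that the eigenvector condition numbers, the reciprocal of the relative eigenvalue gap, and the reciprocal of the error tolerance $\eps$ are all $e^{o(n)}$. Then there are shifts for which the whole pencil becomes triangular within $n+o(n)$ steps and $(3/8+o(1))n^2$ moves (Theorem~\ref{thm:upper}). To leading order this is the time that a single shift needs to cross the pencil.

We also show that there is little room for further improvement. For the cyclic shift matrix and $\eps\le 1/(4n)$, no pole-swapping algorithm achieves even one deflation before step $n-3$, and we obtain lower bounds on the number of moves as well (Theorem~\ref{thm:lower}). Table~\ref{tab} collects the results. Under the same assumptions, with $B$ triangular, we find that the number $m$ needed for a split at position $k$ is $k(n-k)/n+o(n)$ in the worst case (Theorem~\ref{thm:split}).

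\begin{table}[ht]
\centering
\caption{Worst-case cost with the best possible shifts, to leading order, under the assumptions above and with $\eps\le1/(4n)$.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Class of algorithms & Steps & Moves\\
\midrule
Downward chasing (QZ, RQZ with any poles) & $2n$ & $n^2/2$\\
Pole swapping in $n+o(n)$ steps & $n$ & $3n^2/8$\\
All pole swapping & $n$ & between $n^2/3$ and $3n^2/8$\\
\bottomrule
\end{tabular}
\end{table}

Our upper bounds are asymptotic existence theorems in exact arithmetic. The shifts are built from the eigendecomposition, and we do not claim that they can be used in floating-point practice. The lower bounds hold for every shift strategy and allow deflations anywhere at any time. Apart from Remark~\ref{rem:cores}, they do not cover aggressive early deflation \cite{SCMV}, which leaves the Hessenberg form. We have not closed the gap in the last entry of the table.

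\section{Moves, steps, and runs}

Throughout, $A$ and $B$ are complex upper Hessenberg matrices of order $n\ge4$. By \emph{position} $j$ we mean the pair of entries $(a_{j+1,j},b_{j+1,j})$. It is \emph{closed} if both entries are zero. Otherwise it is \emph{open} and holds the \emph{pole} $\sigma_j=a_{j+1,j}/b_{j+1,j}\in\mathbb{C}\cup\{\infty\}$. We regard the positions $0$ and $n$ as closed. The closed positions cut the pair into diagonal \emph{blocks}.

A \emph{core} $Q_j$ is a unitary matrix that acts only on coordinates $j$ and $j+1$. A \emph{move with index $j$}, $1\le j\le n$, replaces $(A,B)$ by $Q_j^*(A,B)Z_{j-1}$ in one of the following ways \cite[\S\,2]{CMVW}.
\begin{itemize}
\item If positions $j-1$ and $j$ are open, their poles are swapped (type II). If the two poles are equal, the move is the identity.
\item If position $j-1$ is closed and position $j$ is open, then $Z_{j-1}=I$, and $Q_j$ replaces $\sigma_j$ by any desired pole (type I at the top of a block).
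\item If position $j-1$ is open and position $j$ is closed, then $Q_j=I$, and $Z_{j-1}$ replaces $\sigma_{j-1}$ by any desired pole (type I at the bottom of a block).
\end{itemize}
A move of type I may close the position instead of installing a new pole. This happens only if the first columns (or last rows) of the two blocks are proportional, and then the old pole is an eigenvalue.

A \emph{deflation} closes a position by setting its two entries to zero. A \emph{step} is a set of moves, no two of which involve the same open position, followed by any number of deflations. A \emph{run} is a finite sequence of steps, and it is \emph{complete} if it closes all positions. It has \emph{error at most $\eps$} if the moduli of the entries that it sets to zero add up to at most $\eps\|A\|$ in the first matrix and at most $\eps\|B\|$ in the second.

From now on $(A,B)$ is the initial pair, and $Q$ and $Z$ are the products of the cores applied so far. The current pair is then
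\begin{equation}\label{eq:back}
Q^*(A+E,\,B+F)Z,\qquad \|E\|_*\le\eps\|A\|,\quad \|F\|_*\le\eps\|B\|,
\end{equation}
where $\|\cdot\|$ is the 2-norm and $\|\cdot\|_*$ is the nuclear norm. We write
\[
\cE_k=\operatorname{span}\{e_1,\ldots,e_k\},\qquad \cQ_k=Q\cE_k,\qquad \cZ_k=Z\cE_k .
\]
Of these spaces, a move with index $j$ can change only $\cQ_j$ and $\cZ_{j-1}$.

\subsection*{The subspaces in eigenvector coordinates}

We call $(A,B)$ \emph{admissible} if positions $1,\ldots,n-1$ are open, no pole is an eigenvalue, and
\[
A=X\Lambda Y,\qquad B=XY,\qquad \Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n),
\]
with $X$ and $Y$ nonsingular. Let $\kappa$ be the larger of the condition numbers of $X$ and $Y$, and let $w=X^{-1}e_1$.

Let $\cP_k$ be the space of polynomials in $z$ of degree less than $k$. For a vector $u$ and a rational function $f$, we write $uf\cP_k$ for the space of vectors $\bigl(u_if(\lambda_i)g(\lambda_i)\bigr)_{i=1}^n$ with $g\in\cP_k$. If $\sigma=\infty$, we read $z-\sigma$ as $1$ and $A-\sigma B$ as $B$. The next lemma restates the connection with rational Krylov spaces from \cite{CMV,CMVW}.

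\begin{lemma}\label{lem:spaces}
Apply to an admissible pair a sequence of moves that inserts no eigenvalue as a pole. Then no position closes. Let $\hat\sigma_1,\ldots,\hat\sigma_{n-1}$ be the resulting poles, and let
\[
\hat w_i=w_i\prod\frac{\lambda_i-\rho}{\lambda_i-\sigma},
\]
where the product is over the moves with index $1$, and $\rho$ and $\sigma$ are the poles inserted and removed. Then
\[
X^{-1}\cQ_k=\frac{\hat w\,\cP_k}{\prod_{j<k}(z-\hat\sigma_j)}\quad(1\le k\le n),\qquad
Y\cZ_k=\frac{\hat w\,\cP_k}{\prod_{j\le k}(z-\hat\sigma_j)}\quad(1\le k<n).
\]
\end{lemma}

\begin{proof}
No position closes because no pole is ever an eigenvalue. The Hessenberg form gives $(A-\hat\sigma_kB)\cZ_k=\cQ_k$ and, since position $k$ is open, $\cQ_{k+1}=A\cZ_k+B\cZ_k$. Now use $A-\sigma B=X(\Lambda-\sigma I)Y$. A move with index $1$ leaves $\cZ_1$ fixed, so it multiplies $X^{-1}\cQ_1$ by $(z-\rho)/(z-\sigma)$. This proves the formula for $\cQ_1$, and the two identities give the others by induction.
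\end{proof}

The case $k=n$ shows that the $\lambda_i$ are distinct and the $w_i$ are nonzero. We define the \emph{relative gap}
\[
\gamma=\min_{i\ne j}|\lambda_i-\lambda_j|\,\big/\max_{i,j}|\lambda_i-\lambda_j|.
\]

Let $J\subset\{1,\ldots,n\}$. We say that a subspace is \emph{$\delta$-close to $J$} if it has the form
\[
\Bigl\{x:\ x_j=\sum_{i\in J}G_{ji}x_i\ \text{ for all } j\notin J\Bigr\}
\]
with all $|G_{ji}|\le\delta$. We call $G$ its \emph{graph matrix}.

\begin{lemma}\label{lem:deflate}
In the setting of Lemma~\ref{lem:spaces}, suppose that $X^{-1}\cQ_k$ and $Y\cZ_k$ are $\delta$-close to the same set $J$. Then the two entries in position $k$ have moduli at most $2n\kappa\delta\|A\|$ and $2n\kappa\delta\|B\|$.
\end{lemma}

\begin{proof}
The entries are $q^*Ax$ and $q^*Bx$ for unit vectors $q\perp\cQ_k$ and $x\in\cZ_k$. Define $x_0$ by setting to zero the entries of $Yx$ outside $J$, and $q_0$ by setting to zero the entries of $X^*q$ in $J$. Then $q_0^*Ax_0=q_0^*Bx_0=0$. Both graph matrices have norm at most $n\delta/2$, so $\|x-x_0\|$ and $\|q-q_0\|$ are at most $\xi=n\kappa\delta/2$. If $\xi\le1$, then $|q^*Ax|\le(2\xi+\xi^2)\|A\|\le3\xi\|A\|$, and likewise for $B$. If $\xi>1$, the claim is trivial.
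\end{proof}

\subsection*{Perfect shifts}

A \emph{sweep} inserts a shift at the top of a block, swaps it down to the bottom, and replaces it there by a new pole. It uses one move for each row of the block. An iteration of QZ or RQZ is a sweep \cite[\S\,3]{CMVW}. If the shifts are known in advance, each sweep can follow two steps behind the previous one. The following fact is well known.

\begin{lemma}\label{lem:perfect}
A block of order $b$ whose second matrix is nonsingular can be made triangular without error in $O(b)$ steps and $O(b^2)$ moves. If no pole is an eigenvalue, then $b-1$ sweeps, $2b-2$ steps, and $b(b+1)/2$ moves suffice.
\end{lemma}

\begin{proof}
Call the block $(A,B)$. Suppose that no pole is an eigenvalue, and use an eigenvalue $\lambda$ as the shift. The first $b-1$ columns of $A-\lambda B$ are independent. When $\lambda$ reaches the last position, the right cores have mixed only these columns, and their entries in the last row are zero. Since $A-\lambda B$ is singular, its whole last row is zero. The final move of the sweep therefore closes the last position. Repeat on the smaller block. Sweep $i$ has $b-i+1$ moves and occupies steps $2i-1,\ldots,b+i-1$.

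For arbitrary poles, first do $b-1$ sweeps with shift $\infty$ and new pole $\infty$. (If the top position closes, the sweep starts again at the next index.) Each of these removes an old pole as long as one is left. Afterward all poles are $\infty$, which is not an eigenvalue.
\end{proof}

\section{Shifts for steady streams}\label{sec:upper}

Given an admissible pair and a tolerance $0<\eps<1$, put
\[
L=\log\frac{n\kappa}{\eps\gamma},\qquad \Delta=n^{3/4}L^{1/4}.
\]
All constants implied by $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:upper}
Every admissible pair has a complete run with error at most $\eps$ that uses at most $n+O(\Delta)$ steps and at most $\frac38n^2+O(n\Delta)$ moves.
\end{theorem}

The theorem is of interest when $L=o(n)$, for then $\Delta=o(n)$. It makes no assumption on the shape of the spectrum.

Here is the idea. A shift very near $\lambda_i$ that passes downward through index $k$ suppresses the $i$th eigenvector in $\cQ_k$, and one that passes upward enhances it. We pick half of the eigenvalues, roughly those that dominate $\cE_{n/2}$, and feed them in from the top. The others come in from the bottom. The streams are stopped when they have interleaved, at which point only about half of the opposing pairs of shifts have met. If the choice is made correctly, the pencil then splits into small blocks.

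For the proof we scale $A$ so that $\max|\lambda_i-\lambda_j|=1$, which affects neither $\kappa$, $\gamma$, nor the error. We fix
\begin{equation}\label{eq:params}
p=\max\bigl\{1,\lfloor (n/L)^{1/4}\rfloor\bigr\},\qquad
\delta=\frac{\eps}{2n^2\kappa^3},\qquad t=\frac{15n}{\gamma^2\delta}.
\end{equation}
Then $p+1\le n/2$, both $p$ and $n/p$ are $O(\Delta)$, $t\ge n$, and $\log t=O(L)$.

\subsection*{The schedule}

Let $h=\lfloor n/2\rfloor$, let $K\ge1$, and let $D\subset\{1,\ldots,n-1\}$ have $h$ elements. Define stopping times
\begin{equation}\label{eq:stop}
T_j=2(h+K)-1+(j-1)-2\,|D\cap\{1,\ldots,j-1\}|,\qquad j=1,\ldots,n.
\end{equation}
In step $\nu$ we do the moves whose indices $j$ satisfy
\begin{equation}\label{eq:schedule}
\nu\equiv j \pmod 2,\qquad \min\{j,\,2h+2-j\}\le\nu\le T_j .
\end{equation}
This is the steady-stream scheme of \cite[\S\,6]{CMVW}, with each index switched on when the first shift reaches it and switched off after step $T_j$. Let $\rho_1,\rho_2,\ldots$ be the poles inserted at the top, and let $\tau_1,\tau_2,\ldots$ be those inserted at the bottom. When two equal poles meet we just exchange their names.

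\begin{lemma}\label{lem:schedule}
Suppose that no position closes during the schedule \eqref{eq:schedule}. Then the moves with index $1$ insert $\rho_1,\ldots,\rho_{K+h}$ and remove $\sigma_1,\ldots,\sigma_h,\tau_1,\ldots,\tau_K$. At the end the positions in $D$ hold $\rho_{K+h},\ldots,\rho_{K+1}$, and the other positions hold $\tau_{K+1},\ldots,\tau_{K+n-1-h}$, both listed from top to bottom.
\end{lemma}

\begin{proof}
First ignore the stopping times. Then $\rho_i$ passes index $j$ in step $2i-2+j$, and $\tau_i$ passes it in step $2i+2h-j$. For $i\le h$ the pole $\sigma_i$ is first touched in step $i$ and rises from then on. So index $1$ removes $\sigma_i$ in step $2i-1$ and $\tau_i$ in step $2(h+i)-1$.

Now $T_{j+1}=T_j-1$ if $j\in D$, and $T_{j+1}=T_j+1$ otherwise. Hence, if a move is retained, so are all earlier moves with the same or a neighboring index, and the retained moves handle the same poles as before. Since $T_1=2(h+K)-1$, the first claim follows.

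If $j\in D$, position $j$ is last touched by index $j$ in step $T_j$. It receives $\rho_i$ with $i=K+h-|D\cap\{1,\ldots,j-1\}|$. If $j\notin D$, it is last touched by index $j+1$ in step $T_{j+1}$. It receives $\tau_i$ with $i=K+|\{1,\ldots,j\}\setminus D|$.
\end{proof}

Thus we can prescribe all of the final poles, and we still have $\rho_1,\ldots,\rho_K$ and $\tau_1,\ldots,\tau_K$ at our disposal. By \eqref{eq:stop}, the schedule takes about $n$ steps if $K$ is small and $D$ contains nearly half, or more, of every initial segment.

\subsection*{Grouping the eigenvalues}

We first divide the spectrum into small groups that are separated by annuli.

\begin{lemma}\label{lem:classes}
The set $\{1,\ldots,n\}$ can be partitioned into \emph{classes} $\Gamma_0,\Gamma_1,\ldots,\Gamma_q$, with $q\le p$ and $\Gamma_0$ possibly empty, such that each class has at most $18n/p$ elements and the following holds. There are points $z_1,\ldots,z_{q-1}$ such that
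\begin{equation}\label{eq:sep}
|\lambda_i-z_a|\le2^{-1/p}\,|\lambda_j-z_a|\qquad\text{whenever } i\in\Gamma_a,\ j\in\Gamma_{a'},\ 1\le a<a'.
\end{equation}
\end{lemma}

\begin{proof}
Let $b=\lceil n/p\rceil\ge2$. As long as at least $b$ eigenvalues remain, take a smallest closed disc that contains at least $b$ of them. Let $z_a$ be its center and $R>0$ its radius. The concentric disc of radius $2R$ is covered by nine squares of side $4R/3$, each of which fits in a disc of radius less than $R$. It therefore contains fewer than $9b$ of the remaining eigenvalues. So one of the $p$ annuli
\[
2^{(s-1)/p}R<|z-z_a|\le2^{s/p}R,\qquad s=1,\ldots,p,
\]
contains fewer than $9b/p$ of them. Put those into $\Gamma_0$, let $\Gamma_a$ consist of the remaining eigenvalues that the annulus surrounds, and remove both sets. When fewer than $b$ eigenvalues remain, they form the last class, if there are any. Every round removes at least $n/p$ eigenvalues, so $q\le p$. Every class, including $\Gamma_0$, has fewer than $9b\le18n/p$ elements.
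\end{proof}

\subsection*{Choosing the downward shifts}

Given a vector $v$ with nonzero entries, define the \emph{volume} of an index set $S$ by
\[
\vol(S)=\prod_{i\in S}|v_i|\prod_{i,j\in S,\ i<j}|\lambda_i-\lambda_j|.
\]
This is the modulus of the determinant of $V_S=(v_i\lambda_i^{s})_{i\in S,\ 0\le s<|S|}$. Maximizing the volume yields a graph matrix with entries at most $1$. To get entries of size $1/t$ we bias the maximization. The next lemma says that the bias has little effect on how the maximizer is distributed over the classes.

\begin{lemma}\label{lem:bias}
Let $U\subset\{1,\ldots,n\}$, and let $S\subset U$ be nonempty and have maximal volume among the subsets of $U$ of its size. Let each of $J_1,\ldots,J_N$, where $N\le p$, be a union of classes and of a part of at most one further class. Put $c(i)=1+|\{a:i\notin J_a\}|$. Then there are $D\subset U$ with $|D|=|S|$ and $\theta>0$ such that
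\begin{equation}\label{eq:count}
|D\cap J_a|\ge|S\cap J_a|-O(\Delta),\qquad a=1,\ldots,N,
\end{equation}
and such that the numbers $g_i=|v_i|\prod_{s\in D,\,s\ne i}|\lambda_i-\lambda_s|$ satisfy
\begin{equation}\label{eq:threshold}
g_i\ge\theta\,t^{-c(i)}\quad(i\in D),\qquad g_j\le\theta\,t^{-c(j)}\quad(j\in U\setminus D).
\end{equation}
\end{lemma}

\begin{proof}
Let $D$ maximize $\vol(D)\prod_{i\in D}t^{c(i)}$ among the subsets of $U$ of size $|S|$. Exchanging $i\in D$ for $j\in U\setminus D$ multiplies this quantity by
\[
\frac{g_j\,t^{c(j)}}{|\lambda_j-\lambda_i|\,g_i\,t^{c(i)}}\le1 .
\]
Since $|\lambda_j-\lambda_i|\le1$, we get \eqref{eq:threshold} with $\theta=\min_{i\in D}g_it^{c(i)}$.

Let $r=\max_a\bigl(|S\cap J_a|-|D\cap J_a|\bigr)$, and let $J$ be a set $J_a$ that attains the maximum. We may assume that $r>0$. We may also assume that $L\le n$, since otherwise $r\le n\le\Delta$. Comparing $D$ with $S$ gives
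\begin{equation}\label{eq:vollow}
\vol(D)/\vol(S)\ge t^{-pr}.
\end{equation}
We will bound the same ratio from above. The entries of $V_DV_S^{-1}$ are $v_j\ell_i(\lambda_j)/v_i$, where the $\ell_i$ are the Lagrange polynomials for the nodes in $S$. The rows with $j\in D\cap S$ are coordinate vectors. So the ratio equals $|\det M|$, where $M$ is the submatrix with rows $j\in D\setminus S$ and columns $i\in S\setminus D$. Each $|M_{ji}|$ is the factor by which $\vol(S)$ changes when $i$ is exchanged for $j$, so $|M_{ji}|\le1$. The formula for $\ell_i$ shows that
\[
M_{ji}=\frac{x_jy_i}{\lambda_j-\lambda_i}
\]
for some numbers $x_j$ and $y_i$.

Let $M'$ be the submatrix of $M$ with rows $j\notin J$ and columns $i\in J$. Let $\Omega$ be the union of $\Gamma_0$ and the class, if any, that is only partly contained in $J$. Every entry of $M'$ with $i,j\notin\Omega$ links two different classes. Group these entries according to the lower-numbered class $\Gamma_a$. As $\Gamma_a$ lies inside $J$ or outside $J$, each group is a rectangular submatrix, and there are at most $p$ groups.

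In the group of $\Gamma_a$, let $\zeta_{ji}$ be $(\lambda_i-z_a)/(\lambda_j-z_a)$ if $\Gamma_a\subset J$, and its reciprocal otherwise. By \eqref{eq:sep}, $|\zeta_{ji}|\le2^{-1/p}$. Put $m=\lceil4p^2\log_2t\rceil$. By the geometric sum, $(1-\zeta_{ji}^m)/(\lambda_j-\lambda_i)$ is a sum of $m$ products of a function of $i$ and a function of $j$. Hence replacing $M_{ji}$ by $(1-\zeta_{ji}^m)M_{ji}$ gives the group rank at most $m$. Doing this in every group changes $M$ by at most $n2^{-m/p}$ in norm and gives $M'$ rank at most $|\Omega|+pm$.

The matrix $M$ has $r$ more columns in $J$ than rows in $J$. The modified matrix therefore has nullity at least $r-|\Omega|-pm$. Suppose that $r\ge2(|\Omega|+pm)$. Then at least $r/2$ singular values of $M$ are at most $n2^{-m/p}$, and the others are at most $n$. Thus
\[
|\det M|\le n^n\,2^{-mr/(2p)}\le t^{\,n-2pr},
\]
and \eqref{eq:vollow} yields $r\le n/p$. In either case $r=O(n/p+p^3L)=O(\Delta)$.
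\end{proof}

We need one more formula, which tells us when a space of the kind in Lemma~\ref{lem:spaces} is close to a set $J$.

\begin{lemma}\label{lem:graph}
Let $u$ have nonzero entries, let $|J|=k<n$, and let $0<\eta_i\le\gamma/n$ for $i\in J$. Then $u\,\cP_k/\prod_{i\in J}(z-\lambda_i-\eta_i)$ has a graph matrix over $J$, and
\[
|G_{ji}|\le\frac{e^2}{\gamma}\cdot\frac{\eta_i}{|u_i|}\cdot|u_j|,\qquad i\in J,\ j\notin J.
\]
\end{lemma}

\begin{proof}
Lagrange interpolation at the nodes in $J$ gives
\[
G_{ji}=\frac{u_j}{u_i}\cdot\frac{-\eta_i}{\lambda_j-\lambda_i}\;
\prod_{s\in J}\frac{\lambda_j-\lambda_s}{\lambda_j-\lambda_s-\eta_s}\;
\prod_{s\in J,\,s\ne i}\frac{\lambda_i-\lambda_s-\eta_s}{\lambda_i-\lambda_s}.
\]
The two products have moduli at most $(1-1/n)^{-(n-1)}\le e$ and $(1+1/n)^n\le e$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Let $K\le p+1$ be the number of nonempty classes. Pick one \emph{representative} from each, and let $U$ be the set of all other indices. Put
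\[
v_i=w_i\Big/\prod_{j=1}^h(\lambda_i-\sigma_j),
\]
and let $S$ have maximal volume among the subsets of $U$ with $h$ elements.

Arrange the nonempty classes $\Gamma$ in decreasing order of $|S\cap\Gamma|/|\Gamma|$. Let $J_a$ be the union of the first $a$ of them, and let $k_a=|J_a|$. Renumber the eigenvalues so that $J_a=\{1,\ldots,k_a\}$ and the representatives are $k_1,\ldots,k_K=n$. By our ordering, $|S\cap J_a|\ge hk_a/n\ge(k_a-1)/2$. Apply Lemma~\ref{lem:bias} to $J_1,\ldots,J_{K-1}$, so that $c(i)=a$ on the $a$th class. We obtain a set $D\subset\{1,\ldots,n-1\}$ with $h$ elements. Since the classes have $O(\Delta)$ elements, \eqref{eq:count} gives
\begin{equation}\label{eq:prefix}
|D\cap\{1,\ldots,j\}|\ge j/2-O(\Delta)\qquad\text{for all } j.
\end{equation}

We run the schedule \eqref{eq:schedule} with this $D$ and $K$. The shifts depend on a small number $\eta>0$. For the final poles we take
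\[
\hat\sigma_j=\lambda_j+\eta_j,\qquad
\eta_j=\begin{cases}\eta,& j\in U,\\ \gamma/n,& j=k_1,\ldots,k_{K-1}.\end{cases}
\]
The first $K$ shifts of the two streams serve to adjust the weights of the representatives:
\[
\rho_a=\lambda_{k_a}+\frac{\theta t^{-a}}{g_{k_a}}\,\eta,\qquad \tau_a=\lambda_{k_a}+\eta,\qquad a=1,\ldots,K.
\]
For small $\eta$ none of these numbers is an eigenvalue. Lemmas~\ref{lem:spaces} and~\ref{lem:schedule} give
\[
\hat w_i=v_i\prod_{a=1}^K\frac{\lambda_i-\rho_a}{\lambda_i-\tau_a}\;\prod_{s\in D}(\lambda_i-\lambda_s-\eta).
\]
As $\eta\to0$, we have $|\hat w_i|/\eta\to g_i$ for $i\in D$, $|\hat w_i|\to g_i$ for $i\in U\setminus D$, and $|\hat w_{k_a}|\to\theta t^{-a}$. In each of the three cases, using \eqref{eq:threshold} in the first two, we find
\begin{equation}\label{eq:limits}
\lim_{\eta\to0}\frac{\eta_i}{|\hat w_i|}\le\frac{t^{c(i)}}{\theta}\quad(i<n),\qquad
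\lim_{\eta\to0}|\hat w_j|\le\theta\,t^{-c(j)}\quad(j\le n).
\end{equation}

Fix $k=k_a$ with $a<K$. If $i\le k<j$, then $c(i)<c(j)$. By Lemmas~\ref{lem:spaces} and~\ref{lem:graph}, the graph matrix of $Y\cZ_k$ over $J_a$ therefore satisfies
\[
\limsup_{\eta\to0}|G_{ji}|\le\frac{e^2}{\gamma t}.
\]
The graph matrix of $X^{-1}\cQ_k$ has the entries $G_{ji}(\lambda_j-\hat\sigma_k)/(\lambda_i-\hat\sigma_k)$. The extra factor has modulus at most $2n/\gamma$, because $\eta_k=\gamma/n$. Since $2e^2<15$, we see from \eqref{eq:params} that, for small enough $\eta$, both spaces are $\delta$-close to $J_a$ for every $a<K$.

Fix such an $\eta$, and deflate positions $k_1,\ldots,k_{K-1}$ when the schedule ends. By Lemma~\ref{lem:deflate} the error is at most $2n^2\kappa\delta=\eps/\kappa^2$. The condition number of $B$ is at most $\kappa^2$, so the second matrix remains nonsingular. The blocks have order $O(\Delta)$, and by Lemma~\ref{lem:perfect} we can finish all of them simultaneously in $O(\Delta)$ steps and $O(n\Delta)$ moves.

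It remains to count the cost of the schedule. By \eqref{eq:stop} and \eqref{eq:prefix}, it takes $T=\max_jT_j\le n+O(\Delta)$ steps. Its number of moves is at most
\[
\sum_{j=1}^n\Bigl(\frac{T-\min\{j,\,2h+2-j\}}{2}+1\Bigr)=\frac{nT}{2}-\frac{n^2}{8}+O(n)\le\frac38n^2+O(n\Delta).
\]
This completes the proof. \qed

\section{Lower bounds}\label{sec:lower}

Let $C$ be the cyclic shift matrix, defined by $Ce_i=e_{i+1}$ for $i<n$ and $Ce_n=e_1$. The pair $(C,I)$ is admissible, with all poles infinite, $\kappa=1$, and $\gamma\ge2/n$. For $\eps=1/(4n)$, Theorem~\ref{thm:upper} applies to it with $L=O(\log n)$.

Let $m_j$ be the number of moves with index $j$ that a run has made so far, including any swaps of equal poles. We call the run \emph{downward} if $m_{j+1}\le m_j$ whenever position $j$ is open. This holds if every shift is chased from the top of its block. So QZ and RQZ are downward for all choices of shifts and poles, and so are their pipelined versions and the versions that chase chains of single shifts.

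\begin{theorem}\label{thm:lower}
Consider a run on $(C,I)$ with error at most $1/(4n)$.
\begin{enumerate}
\item[\rm(a)] No position closes during the first $n-4$ steps.
\item[\rm(b)] If the run is complete and has error zero, it has at least $3\lfloor n/2\rfloor-2$ steps.
\item[\rm(c)] If it is complete and downward, it has at least $2n-3$ steps and at least $n(n-1)/2$ moves.
\item[\rm(d)] If it is complete, it has at least $(n-1)(n-5)/3$ moves.
\item[\rm(e)] If it is complete and has at most $n+o(n)$ steps, it has at least $(\frac38-o(1))n^2$ moves.
\end{enumerate}
\end{theorem}

Part (a) and Theorem~\ref{thm:upper} exhibit a sharp threshold for this matrix. Nothing can be deflated before step $n-3$, and everything can be deflated $o(n)$ steps later. Part (b) shows that Theorem~\ref{thm:upper} depends on deflating entries that are small but not zero. Part (c) shows that it depends on chasing in both directions.

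All five parts rest on the fact that a nearly invariant subspace of $C$ is spread evenly over the coordinates.

\begin{lemma}\label{lem:flat}
If position $k$ is closed at some moment of the run, then for $0\le l\le n$
\[
\dim(\cQ_k\cap\cE_l)\le\frac{kl}{n}+\frac{l(n-l)}{n^2}\le\frac{kl}{n}+\frac14 .
\]
\end{lemma}

\begin{proof}
The cases $k=0$ and $k=n$ are trivial. Let $\eps=1/(4n)$, and let $P$ be the orthogonal projector onto $\cQ_k$. By \eqref{eq:back} this space is invariant under
\[
(C+E)(I+F)^{-1}=C+(E-CF)(I+F)^{-1},
\]
so $\|(I-P)CP\|_*\le2\eps/(1-\eps)\le4\eps$. The two off-diagonal blocks of a unitary matrix with square diagonal blocks have the same nonzero singular values. Hence
\[
\|C^*PC-P\|_*=\|PC-CP\|_*\le8\eps.
\]
Looking at the diagonal, we get $\sum_i|P_{i+1,i+1}-P_{ii}|\le8\eps$, with indices taken cyclically. Any two diagonal entries of $P$ thus differ by at most $4\eps=1/n$. Since $P$ has trace $k$,
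\[
\dim(\cQ_k\cap\cE_l)\le\sum_{i\le l}P_{ii}=\frac{kl}{n}+\frac1n\sum_{i\le l<j}(P_{ii}-P_{jj})\le\frac{kl}{n}+\frac{l(n-l)}{n^2}. \qedhere
\]
\end{proof}

\subsection*{The first deflation}

It takes about $n/2$ steps for any shift to reach the middle of the pencil. We will see that another $n/2$ steps are needed after that. A \emph{layer} is a product of cores that act on disjoint pairs of coordinates. The left cores of one step form a layer.

\begin{lemma}\label{lem:layers}
If $W$ is a product of $N$ layers, then for $0\le k,l\le n$
\[
\dim(W\cE_k\cap\cE_l)\ge\min\{k,\ l,\ (k+l-N-1)/2\}.
\]
\end{lemma}

\begin{proof}
Fix $l$, and call the dimension $f_N(k)$. The case $N=0$ is clear. Multiply $W$ on the right by another layer. If the layer has no core $Q_k$, then $f_{N+1}(k)=f_N(k)$. Otherwise the new $k$th space lies between $W\cE_{k-1}$ and $W\cE_{k+1}$, so
\[
f_{N+1}(k)\ge\max\{f_N(k-1),\ f_N(k+1)-1\}.
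\]
The first term gives the claim if $k>l$, and the second gives it if $k<l$. If $k=l$, either will do, because then $(k+l-N-2)/2\le k-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
Let $h=\lfloor n/2\rfloor$, and suppose that the first position to close is $k$, in step $T$. At the start of step $\nu\le T$, the poles in positions $\nu,\ldots,n-\nu$ are still infinite. So a move with index $h$ in such a step is the identity if $\nu<h$. Therefore $Q=Q'W$ after step $T$, where $Q'\cE_h=\cE_h$ and $W$ is a product of $N=\max\{0,T-h+1\}$ layers. Lemmas~\ref{lem:flat} and~\ref{lem:layers} give
\[
\min\{k,\ h,\ (k+h-N-1)/2\}\le kh/n+1/4 .
\]
Both $k$ and $h$ exceed the right-hand side. Hence $(k+h-N-1)/2\le k/2+1/4$, which forces $N\ge h-1\ge1$. Thus $T\ge2h-2\ge n-3$.

For (b), let $T$ be the total number of steps. Again $Q=Q'W$ as above, with $N=T-h+1$. The final space $\cQ_h$ is exactly invariant under $C$, so it is spanned by $h$ Fourier vectors. Their last $h$ coordinates form a scaled Vandermonde matrix, which is nonsingular, so $\cQ_h\cap\cE_h=\{0\}$. Lemma~\ref{lem:layers} gives $N\ge2h-1$, that is, $T\ge3h-2$.
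\end{proof}

\begin{remark}\label{rem:cores}
Neither lemma uses the Hessenberg form. If the pair \eqref{eq:back} is triangular for $(A,B)=(C,I)$ and $\eps\le1/(4n)$, then Lemma~\ref{lem:flat} gives $\cQ_1\cap\cE_{n-1}=\{0\}$. By Lemma~\ref{lem:layers}, $Q$ is then not a product of fewer than $n-1$ layers. So the leading term $n$ in Theorem~\ref{thm:upper} cannot be reduced by any method that is built from cores.
\end{remark}

\subsection*{Downward chasing}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
We claim that $\cQ_j\subset\cE_{j+m_j}$ at all times, where $\cE_l=\mathbb{C}^n$ for $l\ge n$. A move can change $\cQ_j$ only if it has index $j$ and position $j$ is open. With the counts taken just before that move, the new $\cQ_j$ lies in
\[
\cQ_{j+1}\subset\cE_{j+1+m_{j+1}}\subset\cE_{j+m_j+1}.
\]
This proves the claim. If $l=k+m_k<n$ at the end for some $k\ge1$, then Lemma~\ref{lem:flat} gives $k\le kl/n+l(n-l)/n^2$, that is, $k\le l/n<1$. Hence $m_k\ge n-k$ for all $k$, and there are at least $n(n-1)/2$ moves. Moves with indices $1$ and $2$ cannot share a step, so there are at least $m_1+m_2\ge2n-3$ steps.
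\end{proof}

\subsection*{Following the poles through deflations}

Parts (d) and (e) are harder. Each deflation creates two new ends at which shifts can enter. It also perturbs the pencil, so Lemma~\ref{lem:spaces} no longer applies. We replace that lemma by a dimension count that survives deflations exactly.

Consider a complete run on $(C,I)$ and discard all swaps of equal poles. We think of the poles as tokens. There are $n-1$ \emph{original} tokens, and all others are \emph{inserted} by moves of type I. A move of type II carries one token up and another down. A token \emph{dies} when it is removed by a move of type I or by a deflation.

Fix $k$ with $1\le k\le n-1$. Call the positions less than $k$ \emph{upper} and the others \emph{lower}, and \emph{mark} every token that will die in an upper position. Let $c_k$ be the number of moves of type I with index $k$ at the top of a block, and define
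\begin{align*}
u_k&=c_k+\text{the number of marked tokens inserted in lower positions},\\
d_k&=c_k+\text{the number of unmarked tokens inserted in upper positions},\\
l_k&=1+\text{the number of marked original tokens}.
\end{align*}
In each position there is one more death than there are insertions. Summing over the upper positions, we get
\begin{equation}\label{eq:balance}
l_k=k+d_k-u_k .
\end{equation}

\begin{lemma}\label{lem:tokens}
At the end of the run, $\dim(\cQ_k\cap\cE_{l_k})\ge k-u_k$.
\end{lemma}

\begin{proof}
We construct a subspace $\cY$ that starts as $\cE_{l_k}$ and ends as $\cQ_k$. Informally, it is the space that would belong to the marked tokens if they were all swapped above the unmarked ones.

At any moment, let the block that contains row $k$ have rows $\alpha,\ldots,\beta+1$, so that its tokens are in positions $\alpha,\ldots,\beta$. Its \emph{pole pair} $(A_\pi,B_\pi)$ is the upper triangular subpair in rows $\alpha+1,\ldots,\beta+1$ and columns $\alpha,\ldots,\beta$. Fix a number $\mu$ that never occurs as a pole. The matrix
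\[
H=B_\pi(A_\pi-\mu B_\pi)^{-1}
\]
is upper triangular, and its diagonal entries are $1/(\sigma-\mu)$ for the current poles $\sigma$. We view it as an operator on $\cQ_{\beta+1}/\cQ_\alpha$, with columns $\alpha+1,\ldots,\beta+1$ of $Q$ as the basis. The spaces $\cV_j=\cQ_{j+1}/\cQ_\alpha$, $\alpha-1\le j\le\beta$, are invariant under it.

Let $\cR$ be the generalized eigenspace of $H$ that belongs to a pole $\sigma$. The dimension of $\cR\cap\cV_j$ is the number of tokens of value $\sigma$ in positions $\alpha,\ldots,j$. So these intersections form a chain in $\cR$ with one member of each dimension. Given a set $\Sigma$ of tokens of the block, take from each chain the member whose dimension is the number of tokens of that value in $\Sigma$. Let $\cY(\Sigma)\supset\cQ_\alpha$ be the preimage of the sum of these members. Enlarging $\Sigma$ by one token enlarges $\cY(\Sigma)$ by one dimension. Passing to a quotient or a restriction of $H$ shows the following.
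\begin{enumerate}
\item[(i)] If $\Sigma$ contains all tokens in positions $\alpha,\ldots,j$, then $\cY(\Sigma)\supset\cQ_{j+1}$, and the construction gives the same space when it is applied to positions $j+1,\ldots,\beta$ alone.
\item[(ii)] If $\Sigma$ contains no token in positions $j,\ldots,\beta$, then $\cY(\Sigma)\subset\cQ_j$, and the construction gives the same space when it is applied to positions $\alpha,\ldots,j-1$ alone.
\end{enumerate}

Let $\cY$ be the space obtained from the marked tokens of the block. At the start all tokens have the same value, so $\cY=\cE_{l_k}$. Tokens cannot leave their block. So if $\alpha=k$, none of them is marked, and if $\beta=k-1$, all of them are. In both cases $\cY=\cQ_k$, and in particular this holds at the end. We now go through the operations one at a time. Those in other blocks have no effect on $\cY$.

\emph{A move of type II with index $j$.} The operator $H$ stays the same, and among the spaces $\cV_i$ only $\cV_{j-1}$ changes. The two poles are distinct, so $\cR\cap\cV_{j-1}$ equals $\cR\cap\cV_{j-2}$ or $\cR\cap\cV_j$, both before and after the move. The chains are therefore unchanged, and so is $\cY$.

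\emph{A deflation in position $j$.} If $j<k$, all tokens in positions $\alpha,\ldots,j$ are marked. If $j\ge k$, no token in positions $j,\ldots,\beta$ is marked. By (i) or (ii), $\cY$ is unchanged.

\emph{A move of type I at the top, with $\alpha<k$.} The dying token is marked. By (i), $\cY$ is determined by $\cQ_{\alpha+1}$, the later columns of $Q$, and the pole pair of positions $\alpha+1,\ldots,\beta$. The move changes none of these. So $\cY$ is unchanged if the position closes or the new token is marked. If the new token is unmarked, $\cY$ is replaced by a subspace of itself.

\emph{A move of type I at the bottom, with $\beta\ge k$.} The dying token is unmarked. By (ii), $\cY$ is unchanged unless a marked token is inserted. In that case $\cY$ grows by one dimension.

\emph{A move of type I with index $k$.} Here $\cY=\cQ_k$ before and after the move. At the bottom of a block nothing changes. At the top, the new space is $\cQ_{k-1}$, which lies in the old one, enlarged by one dimension.

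The number $\dim\cY-\dim(\cY\cap\cE_{l_k})$ starts at zero. It does not increase when $\cY$ is replaced by a subspace, and it increases by at most one when $\cY$ is enlarged by one dimension. There are $u_k$ enlargements, and the lemma follows.
\end{proof}

Lemmas~\ref{lem:flat} and~\ref{lem:tokens} together give
\begin{equation}\label{eq:ubound}
u_k\ge\frac{k(n-l_k)}{n}-\frac14 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(d)]
Suppose that the original token that starts in position $i$ dies in position $\pi_i$, and that it is carried upward $y_i$ times. Follow the number $\dim(\cQ_j\cap\cE_i)$, where $j$ is the current position of this token. It starts at $i$. It does not decrease when the token moves down, it drops by at most one when the token moves up, and it is constant in between. So it is at least $i-y_i$ just before the token dies.

The token dies because position $\pi_i$ is deflated, or through a move of type I, in which case position $\pi_i-1$ or $\pi_i+1$ is closed. Applying Lemma~\ref{lem:flat} to the closed position, we get in all three cases
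\begin{equation}\label{eq:ybound}
i-y_i\le\frac{i(\pi_i+1)}{n}+\frac54,\qquad\text{that is,}\qquad y_i\ge\frac{i(n-1-\pi_i)}{n}-\frac54 .
\end{equation}

Each token counted in $u_k$ is carried upward by a move with index $k$. These moves, the moves counted in $c_k$, and the moves that carry original tokens upward are all distinct. So the run has at least $\sum_ku_k+\sum_iy_i$ moves. Now $n-l_k$ is the number of $i$ with $\pi_i\ge k$, and $n-1-\pi_i$ is the number of $k\le n-1$ with $k>\pi_i$. When we add \eqref{eq:ubound} and \eqref{eq:ybound}, each pair $(k,i)$ therefore contributes either $k/n$ or $i/n$. The number of moves is at least
\[
\frac1n\sum_{k,i=1}^{n-1}\min\{k,i\}-\frac32(n-1)=\frac{(n-1)(2n-1)}{6}-\frac32(n-1)=\frac{(n-1)(n-5)}{3}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(e)]
Suppose that the run has at most $n+s$ steps, where $s\ge0$ is an integer, and let $2\le k\le n-1$. By (a), a token that is counted in $u_k$ and inserted in a step $\nu\le n-3$ enters in position $n-1$. It cannot pass index $k$ before step $\nu+n-k$, so $\nu\le k+s$. Two such tokens cannot enter in consecutive steps, since the first would then die in position $n-1$. So there are at most $(k+s+1)/2$ of them. Every other contribution to $u_k$ requires its own move with index $k$ in one of the steps $n-2,\ldots,n+s$. The same argument applies to $d_k$, with tokens that enter in position $1$ in steps $\nu\le n-k+s+1$. Hence
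\[
u_k\le\frac k2+2s+4,\qquad d_k\le\frac{n-k}{2}+2s+4 .
\]
On the other hand, \eqref{eq:balance} and \eqref{eq:ubound} give
\[
k\,d_k+(n-k)\,u_k\ge k(n-k)-n/4 .
\]
So both upper bounds are nearly attained:
\[
d_k\ge\frac{n-k}{2}-\frac{n(2s+5)}{k},\qquad u_k\ge\frac k2-\frac{n(2s+5)}{n-k}.
\]
There are at least $\max\{d_k,u_k\}$ moves with index $k$. If $s=o(n)$, this is at least $\frac12\max\{k,n-k\}-o(n)$, uniformly for $\xi n\le k\le(1-\xi)n$ with any fixed $\xi>0$. Summing over $k$ and letting $\xi\to0$, we get $(\frac38-o(1))n^2$.
\end{proof}

\section{Splitting at a prescribed position}\label{sec:split}

We turn to the other proposal of \cite[\S\,6]{CMVW}, which is called an optimistic scenario there. Let $(A,B)$ be admissible with $B$ triangular, and let
\[
r(z)=\prod_{i=1}^m\frac{z-\rho_i}{z-\tau_i},
\]
where no $\rho_i$ or $\tau_i$ is an eigenvalue. To \emph{apply $r$} is to chase each $\rho_i$ from top to bottom and each $\tau_i$ from bottom to top, replacing it by $\infty$ on arrival. By Lemma~\ref{lem:spaces}, the result is
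\begin{equation}\label{eq:filter}
X^{-1}\cQ_k=Y\cZ_k=w\,r\,\cP_k,\qquad\text{so}\qquad \cQ_k=r(AB^{-1})\cE_k .
\end{equation}
The question is how large $m$ must be if position $k$ is to become negligible.

\begin{theorem}\label{thm:split}
Let $1\le k\le n-1$ and $0<\eps<1$. For every admissible pair with $B$ triangular there is an $r$ with
\[
m\le\frac{k(n-k)}{n}+O(\Delta)
\]
such that, after $r$ has been applied, position $k$ can be deflated with error at most $\eps$. For the pair $(C,I)$ and $\eps\le1/(4n)$, every such $r$ has $m\ge k(n-k)/n-1/4$.
\end{theorem}

For $L=o(n)$ and $\eps\le1/(4n)$, a split in the middle thus takes about $n/4$ shifts in each direction in the worst case.

\begin{proof}
We keep the scaling and the parameters \eqref{eq:params}. Take $v=w$ and $U=\{1,\ldots,n\}$, and let $S$ have maximal volume among the sets of $k$ indices. List the classes in decreasing order of $|S\cap\Gamma|/|\Gamma|$, and within each class list the elements of $S$ first. Let $J$ consist of the first $k$ indices of this list. Then $|S\cap J|\ge k^2/n$. Lemma~\ref{lem:bias}, applied to the single set $J$, gives a set $D$ with
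\[
m:=|D\setminus J|=|J\setminus D|\le k-k^2/n+O(\Delta).
\]
Let $r$ have the zeros $\lambda_i+\eta$ for $i\in D\setminus J$ and the poles $\lambda_i+\eta$ for $i\in J\setminus D$. Then
\[
w\,r\,\cP_k=\frac{u\,\cP_k}{\prod_{i\in J}(z-\lambda_i-\eta)},\qquad u_j=w_j\prod_{s\in D}(\lambda_j-\lambda_s-\eta).
\]
As in \eqref{eq:limits}, the limit of $\eta/|u_i|$ is at most $t/\theta$ for $i\in J$, and the limit of $|u_j|$ is at most $\theta/t^2$ for $j\notin J$. By Lemma~\ref{lem:graph} the space is $\delta$-close to $J$ for small $\eta$. Now \eqref{eq:filter} and Lemma~\ref{lem:deflate} prove the first claim.

For the second claim we may assume that $m<k$. Write $r=f/g$ with polynomials of degree at most $m$ that do not vanish on the spectrum. Both $f(C)$ and $g(C)$ map $\cE_{k-m}$ injectively into $\cE_k$. So $f(C)\cE_{k-m}$ lies in $\cQ_k\cap\cE_k$, and Lemma~\ref{lem:flat} gives $k-m\le k^2/n+1/4$.
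\end{proof}

\section{Connections to earlier work}

\subsection*{Shifts and poles}

The moves come from \cite{BG,CMV}. The steady streams and the splitting scenario come from \cite{CMVW}, and the passing of shifts through each other goes back to Watkins \cite{Wat98}. The convergence theory of \cite{CMVW} identifies the subspace iteration effected by given moves, but it does not say how many moves are needed. Lemma~\ref{lem:tokens} carries one feature of that theory over to runs with deflations: a pole that passes an index and later returns has no net effect there.

The smallest worst-case operation count that we know of in the literature is the one for perfect shifts in Lemma~\ref{lem:perfect}. Their stable implementation is a separate problem, treated in \cite{MVD,MVVV}. Banks, Garza-Vargas, and Srivastava \cite{BGS} analyze a computable shift strategy for the QR algorithm, and Ballard, Demmel, and Dumitriu \cite{BDD} prove lower bounds on communication for the Schur form. We know of no earlier lower bound on the moves or steps of general pole-swapping algorithms.

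Experiments show that good poles help when the shifts are not perfect. Savings of up to $4\%$ of the swaps are reported in \cite{CMV}. In \cite{RQR} the number of iterations per eigenvalue on large random matrices drops from about $3.1$ to about $2.7$. Theorem~\ref{thm:lower}(c) shows that no choice of poles can take downward chasing below the cost of perfect shifts, to leading order, on the cyclic shift matrix.

\subsection*{Networks of cores}

Reck et al.\ \cite{Reck} factor an arbitrary unitary matrix into a triangular pattern of $2n-3$ layers, and Clements et al.\ \cite{Clem} reduce the number to $n$ with a rectangular pattern. Perfect shifts produce the first pattern, and steady streams resemble the second. However, the factors in \cite{Clem} need not preserve the Hessenberg form. Theorem~\ref{thm:lower}(b) shows that their exact result has no counterpart for pole swapping, where about $3n/2$ steps can be necessary. Theorem~\ref{thm:upper} shows that, under its hypotheses with $L=o(n)$, a tiny error removes this obstruction.

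\subsection*{Borrowed tools}

The use of maximal volume to bound the entries of a matrix is classical; see Goreinov and Tyrtyshnikov \cite{GT}. So is the low numerical rank of Cauchy matrices on separated sets; see Beckermann and Townsend \cite{BT}. The smallest-disc argument in Lemma~\ref{lem:classes} is a standard way to find geometric separators \cite{HP}. The trace bound in Lemma~\ref{lem:flat} is of the kind used for discrete uncertainty principles \cite{DS}.

\section{Conclusions}

We have studied how fast a pole-swapping algorithm can be when its shifts are chosen as well as possible. For admissible pencils with $L=o(n)$ and $\eps\le1/(4n)$, in exact arithmetic, there are three findings. 1) The worst-case number of parallel steps is $(1+o(1))n$. Steady streams attain it, and downward chasing needs twice as many. 2) At this speed the worst-case number of moves is $(3/8+o(1))n^2$, and at any speed it is at least $n^2/3-O(n)$. 3) For triangular $B$, a split at position $k$ takes $k(n-k)/n+o(n)$ pairs of shifts in the worst case. The best constant for the moves alone remains open, as does the problem of finding shifts of this quality without knowing the eigenvalues.

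\begin{thebibliography}{99}

\bibitem{BDD}
{\sc G.~Ballard, J.~Demmel, and I.~Dumitriu}, {\em Minimizing communication for eigenproblems and the singular value decomposition}, arXiv:1011.3077, 2010.

\bibitem{BGS}
{\sc J.~Banks, J.~Garza-Vargas, and N.~Srivastava}, {\em Global convergence of Hessenberg shifted QR I: Exact arithmetic}, arXiv:2111.07976, 2021.

\bibitem{BT}
{\sc B.~Beckermann and A.~Townsend}, {\em On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~1227--1248.

\bibitem{BG}
{\sc M.~Berljafa and S.~G\"uttel}, {\em Generalized rational Krylov decompositions with an application to rational approximation}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~894--916.

\bibitem{CMVW}
{\sc D.~Camps, T.~Mach, R.~Vandebril, and D.~S. Watkins}, {\em On pole-swapping algorithms for the eigenvalue problem}, Electron. Trans. Numer. Anal., 52 (2020), pp.~480--508.

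\bibitem{RQR}
{\sc D.~Camps, T.~Mach, R.~Vandebril, and D.~S. Watkins}, {\em The RQR algorithm}, arXiv:2411.17671, 2024.

\bibitem{CMV}
{\sc D.~Camps, K.~Meerbergen, and R.~Vandebril}, {\em A rational QZ method}, SIAM J. Matrix Anal. Appl., 40 (2019), pp.~943--972.

\bibitem{Clem}
{\sc W.~R. Clements, P.~C. Humphreys, B.~J. Metcalf, W.~S. Kolthammer, and I.~A. Walmsley}, {\em Optimal design for universal multiport interferometers}, Optica, 3 (2016), pp.~1460--1465.

\bibitem{DS}
{\sc D.~L. Donoho and P.~B. Stark}, {\em Uncertainty principles and signal recovery}, SIAM J. Appl. Math., 49 (1989), pp.~906--931.

\bibitem{GT}
{\sc S.~A. Goreinov and E.~E. Tyrtyshnikov}, {\em The maximal-volume concept in approximation by low-rank matrices}, Contemp. Math., 280 (2001), pp.~47--51.

\bibitem{HP}
{\sc S.~Har-Peled}, {\em A simple proof of the existence of a planar separator}, arXiv:1105.0103, 2011.

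\bibitem{MVVV}
{\sc N.~Mastronardi, M.~Van Barel, R.~Vandebril, and P.~Van Dooren}, {\em Rational QZ steps with perfect shifts}, Numer. Algorithms, 95 (2024).

\bibitem{MVD}
{\sc N.~Mastronardi and P.~Van Dooren}, {\em The QR steps with perfect shifts}, SIAM J. Matrix Anal. Appl., 39 (2018), pp.~1591--1615.

\bibitem{MS}
{\sc C.~B. Moler and G.~W. Stewart}, {\em An algorithm for generalized matrix eigenvalue problems}, SIAM J. Numer. Anal., 10 (1973), pp.~241--256.

\bibitem{Reck}
{\sc M.~Reck, A.~Zeilinger, H.~J. Bernstein, and P.~Bertani}, {\em Experimental realization of any discrete unitary operator}, Phys. Rev. Lett., 73 (1994), pp.~58--61.

\bibitem{SCMV}
{\sc T.~Steel, D.~Camps, K.~Meerbergen, and R.~Vandebril}, {\em A multishift, multipole rational QZ method with aggressive early deflation}, SIAM J. Matrix Anal. Appl., 42 (2021), pp.~753--774.

\bibitem{Wat98}
{\sc D.~S. Watkins}, {\em Bulge exchanges in algorithms of QR type}, SIAM J. Matrix Anal. Appl., 19 (1998), pp.~1074--1096.

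\end{thebibliography}

\end{document}
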